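# Non-cyclic Train Timetabling and a Relaxation Harder than the Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-cyclic train timetabling is a maximum-weight clique problem in an exponentially large graph of train paths. We ask how hard it is to compute the LP bound given by all the stable-set constraints of this graph. We consider one-way corridors of arbitrary length, on which each train has lists of departure slots and bounds on its stop times. For a fixed number of trains, the integer problem is solvable in polynomial time. We show that the LP bound, which is exact for two trains, is NEXP-complete for three. For every fixed number $k>512$ of trains, it is NEXP-hard to approximate within a factor $k/2^{O(\sqrt{\log k})}$, whereas a factor $k/2$ is easy. The relaxation is thus strictly harder than the problem it relaxes, with no complexity assumption. We also give three-train instances on which every near-optimal LP solution has exponentially many columns.

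## 1 Introduction

Many ILP models for train timetabling select paths in a time-space graph [7, 10]. Cacchiani, Caprara and Toth [8] observed that several of them use constraints of a single kind, associated with stable sets of one compatibility graph. The strongest such model contains all these constraints. They proved that its separation problem is strongly NP-complete, even with one path per train, and pointed out that its dual variables also complicate column generation. They therefore turned to stable sets defined by one track, studied further in [9]. Constraints on pairwise conflicting paths are also used in train dispatching [23] and vehicle routing [25].

Hardness of separation does not tell us how the relaxation compares with the timetabling problem, which is itself NP-hard [10]. Moreover, the proof in [8] needs many trains and makes no use of the exponential number of paths. We ask whether the relaxation can be harder than the integer problem, and show that it is, already with three trains.

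### 1.1 The problem considered

In the Non-cyclic Train Timetabling Problem (NTTP) of [8], we are given a set $T$ of trains, a set $L$ of tracks, and an acyclic time-space graph $G$. The timetables of train $t$ form the collection $\mathcal P^t$ of source-sink paths in a given subgraph of $G$. The profit $\pi_P$ of a path $P$ is a sum of arc profits. Suppose two paths enter track $\ell$ at times $d_1\le d_2$ and leave it at times $r_1,r_2$. They *conflict* on $\ell$ unless $d_2\ge d_1+\alpha_\ell$ and $r_2\ge r_1+\beta_\ell$, where $\alpha_\ell,\beta_\ell$ are given headways. One has to choose at most one path per train, without conflicts, maximizing the total profit. The graph $G$ is given explicitly.

A *corridor* is an instance in which all trains traverse the same sequence of tracks. Our negative results hold for *unit corridors*, in which:

- all travel times, headways and path profits equal 1;
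- the paths of each train are specified by a list of allowed departure instants, or *slots*, for each track, and by a minimum and a maximum stop time for each intermediate station.

On a unit corridor, two paths conflict exactly when they enter some track at the same instant. The number of tracks is always part of the input.

### 1.2 Graph representation

Let $\mathcal P$ be the disjoint union of the collections $\mathcal P^t$. The *compatibility graph* $F$ has node set $\mathcal P$, two paths being adjacent if they belong to different trains and do not conflict. The solutions of NTTP are the cliques of $F$. The relaxation we study, from Section 2.2 of [8], is

$$
z^*:=\max\Big\{\sum_{P\in\mathcal P}\pi_Px_P:\ \sum_{P\in S}x_P\le 1\ \text{ for every stable set } S \text{ of } F,\ \ x\ge0\Big\}.\tag{1}
$$

For unit profits, $z^*$ is the fractional chromatic number $\chi_f(F)$, by LP duality.

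### 1.3 Contents and notation

Our first main result is that, for unit corridors with three trains, deciding whether $z^*\le5/2$ is NEXP-complete, even with a constant gap (Proposition 4). The second is that, for every fixed number $k>512$ of trains, it is NEXP-hard to distinguish $z^*=k$ from $z^*<8\cdot4^{\sqrt{\log_2k}}$ (Proposition 6). Section 3 draws the unconditional consequences and bounds the number of columns from below.

For explicitly given graphs, $\chi_f$ is NP-hard to compute [15] and hard to approximate [13]. Many NP-complete problems become NEXP-complete on graphs described by circuits [20]. That result does not apply here: in such graphs even finding an edge is NP-hard, whereas in our graphs $F$ a maximum clique is easy to find. The work closest to our method is that of Willard [27] and of ten Cate and Dalmau [26], who encode exponential tilings in direct products of small structures. We use their encoding, together with standard tools for probabilistically checkable proofs, which are credited where they appear.

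A *homomorphism* $\Gamma\to\Gamma'$ is a map of nodes that preserves edges. If one exists between loopless graphs, then $\chi_f(\Gamma)\le\chi_f(\Gamma')$. We also use the following two bounds.

- If a probability distribution $\mu$ on the nodes satisfies $\mu(S)\le\lambda$ for all stable sets $S$, then $\chi_f\ge1/\lambda$.
- If a random stable set contains each node with probability at least $\lambda$, then $\chi_f\le1/\lambda$.

Auxiliary graphs may have loops, and a node with a loop belongs to no stable set. We identify the nodes of the cycle $C_5$ with $\mathbb Z_5$, and recall that $\chi_f(C_5)=5/2$. NEXP denotes nondeterministic time $2^{\mathrm{poly}}$. All reductions run in deterministic polynomial time.

## 2 Corridors, Graphs, and Complexity

### 2.1 What is easy

Let $z_2$ be the best profit of a solution that uses at most two trains.

**Proposition 1**

*(i) For a general NTTP instance and a rational $K$, deciding whether $z^*\le K$ is in NEXP.*

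*(ii) On corridors with $|T|$ fixed, NTTP is solvable in polynomial time. In particular, $z_2$ is computable in polynomial time on all corridors.*

*(iii) If $|T|\ge2$, then $z_2\le z^*\le|T|\,z_2/2$.*

**Proof** For (i), the dual of (1) has an optimal basic solution with at most $|\mathcal P|$ nonzero components. Its encoding length is polynomial in $|\mathcal P|$ and in the input size, so it can be guessed and checked in exponential time.

For (ii), enumerate the set of trains that run and apply dynamic programming along the corridor. A state consists of a track and of one travel arc on it for each running train, with no conflicts.

For (iii), the first inequality is clear. The subgraph of $F$ induced by two trains is bipartite, hence perfect, so its stable-set constraints and nonnegativity describe the convex hull of its cliques [15]. A feasible $x$ therefore collects at most $z_2$ from each pair of trains. Summing over the pairs gives $(|T|-1)z^*\le\binom{|T|}{2}z_2$. $\square$

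### 2.2 A family of compatibility graphs

We next identify a class of exponentially large graphs that occur as $F$.

**Definition 1** *A* presentation *consists of an alphabet $\Sigma$, a length $m\ge1$, a set of* sorts *and a list of* rules. *Each sort $a$ has a set of words $W_a=W_{a,1}\times\dots\times W_{a,m}\subseteq\Sigma^m$. A rule from sort $a$ to sort $b$ is a sequence of relations $R_1,\dots,R_m\subseteq\Sigma^2$.*

*The presented graph has a node $(a,w)$ for each sort $a$ and each $w\in W_a$. The rule above joins $(a,w)$ to $(b,w')$ whenever $(w_i,w'_i)\in R_i$ for all $i$.*

The size of a presentation is $m+|\Sigma|$ plus the number of sorts and rules. A presentation is *simple* if no rule joins a sort to itself and any two sorts are joined by at most one rule, counting both directions. It is *$k$-partite* if its sorts are divided into classes $1,\dots,k$ and every rule joins different classes.

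A map on words is *letterwise* if it has the form $\varphi(w)=(\varphi_1(w_1),\dots,\varphi_m(w_m))$. Any equation $\varphi(w)=\psi(w')$ between letterwise maps can be written as one rule.

**Proposition 2** *Given a simple $k$-partite presentation of a graph $\Gamma$, one can construct in polynomial time a unit corridor with $k$ trains for which $F$ is isomorphic to $\Gamma$.*

**Proof** The delay of a train will store a sort, which it keeps throughout its trip, and one letter, which it may change at certain stations.

Number the sorts $1,2,\dots$, and number the pairs $(a,\sigma)$ of a sort and a letter by $j=1,\dots,N$. Put $q_j:=j+2Nj^2$ and $B:=q_N$. Give the $j$-th pair the *code* $c(a,\sigma):=3Ba+q_j$, and let $C$ be the largest code. The codes have two properties.

(a) Codes of the same sort differ by less than $B$, and codes of different sorts by more than $2B$.

(b) The difference between the codes of two distinct pairs determines both pairs, in order. Indeed, its residue modulo $3B$ determines $q_j-q_{j'}$. The residue of the latter modulo $2N$ determines $j-j'\ne0$. We then know $j^2-j'^2$, and hence $j+j'$.

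Let $a,b$ be sorts in classes $s<t$. Call $((a,\sigma),(b,\tau))$ *forbidden at position $i$* if no rule joins $a$ and $b$, or if the $i$-th relation of their rule rejects these two letters. The corridor consists of $m$ consecutive blocks. Block $i$ has one initial track, followed by one track for each pair forbidden at position $i$. Number the tracks in order.

Set $o(t,\ell):=3Ct$ for each train $t$ and track $\ell$, with one exception. On the track of the forbidden pair above, set

$$o(t,\ell):=3Cs+c(a,\sigma)-c(b,\tau).$$

All these offsets lie between $2C$ and $D:=3Ck$. The slots of train $t$ on a track $\ell$ of block $i$ are

$$D\ell+o(t,\ell)+c(a',\sigma'),\qquad a'\text{ in class }t,\quad\sigma'\in W_{a',i}.$$

The train keeps its code from track $\ell$ to track $\ell+1$ exactly when it stops for time $D-1+o(t,\ell+1)-o(t,\ell)$, which is at least $B$. Within a block we prescribe this stop time. Between blocks we allow a deviation of at most $B$ in either direction. By (a), a path of $t$ amounts to a sort $a'$ of class $t$ and one letter of $W_{a',i}$ for each block $i$. Thus paths correspond bijectively to nodes of $\Gamma$.

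On the initial track of a block, the offsets keep all trains apart. On the track $\ell$ of the forbidden pair above, trains $s$ and $t$ both depart in the interval $D\ell+3Cs+(-C,2C)$. The other trains depart outside it, at distinct instants. If $s$ and $t$ hold codes $c_s$ and $c_t$, they conflict on $\ell$ exactly when

$$c_s-c_t=c(a,\sigma)-c(b,\tau).$$

By (b), this means that they hold the forbidden pair. Hence two paths of different trains are compatible exactly when a rule joins their nodes. The number of tracks and the time horizon are polynomially bounded. $\square$

### 2.3 A hard family of formulas

A *letterwise formula* has a Boolean variable $y(a,w)$ for each sort $a$ in a given list and each $w\in\Sigma^m$. It is specified by a list of *schemes*. A scheme consists of three sorts $a_1,a_2,a_3$, three letterwise maps $\varphi^1,\varphi^2,\varphi^3$ and three signs. For each $w\in\Sigma^m$, it produces the clause on the variables $y(a_h,\varphi^h(w))$, $h=1,2,3$, with these signs. Clauses are counted as pairs of a scheme and a word.

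We need the following form of the PCP theorem for NEXP [2, 4]. Since the letterwise structure is essential for us, we prove it in the Appendix.

**Proposition 3** *There is a constant $\gamma>0$ for which it is NEXP-hard to distinguish satisfiable letterwise formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.*

We call formulas of the second kind *$\gamma$-unsatisfiable*.

### 2.4 Three trains

**Proposition 4** *There is a constant $\varepsilon>0$ such that, for unit corridors with three trains, it is NEXP-hard to distinguish $z^*=5/2$ from $z^*\ge5/2+\varepsilon$. In particular, deciding whether $z^*\le5/2$ is NEXP-complete.*

**Proof** We transform a letterwise formula in three steps.

*Step 1: a coloring problem.* The graph $\Gamma_0$ contains a clique $p_0,\dots,p_4$. Giving a node a *list* of colors means joining it to every $p_i$ with $i$ outside the list. Each variable is a node with list $\{0,1\}$. Each clause has four nodes $u_0,\dots,u_3$ of its own, and $u_0$ has list $\{2,3,4\}$. For $h=1,2,3$, let $f_h$ be the value of the $h$-th variable that makes its literal false. Node $u_h$ has list $\{f_h,h+1\}$ and is joined to that variable and to $u_0$.

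Color each $p_i$ with $i$, and the variables according to an assignment. If the three literals of a clause are false, then $u_1,u_2,u_3$ must take colors $2,3,4$, and $u_0$ cannot be colored. If literal $h$ is true, we can color $u_h$ with $f_h$, $u_0$ with $h+1$, and each remaining $u_{h'}$ with $h'+1$. So the coloring extends exactly to the satisfied clauses.

*Step 2: subdivision.* As in [19], replace each edge by a path of three edges, obtaining $\Gamma_1$. Two nodes of $C_5$ are joined by a walk of length three exactly when they are distinct. Hence a map from the nodes of $\Gamma_0$ to $\mathbb Z_5$ extends to a homomorphism $\Gamma_1\to C_5$ exactly when it is a proper coloring.

*Step 3: product with a cycle.* The graph $\Gamma$ has nodes $(v,j)$, for $v$ in $\Gamma_1$ and $j\in\mathbb Z_5$. We join $(v,j)$ to $(v,j\pm1)$, and to $(v',j)$ for every neighbor $v'$ of $v$.

We check that Proposition 2 applies. Present $\Gamma_0$ with a one-word sort for each $p_i$, the sorts of the variables, and four sorts per scheme. Each rule joins $(a,w)$ to $(b,\varphi(w))$ for a letterwise $\varphi$. We subdivide it by introducing two new sorts with word set $W_a$. This gives a simple presentation of $\Gamma_1$ with three classes: old sorts, first new sorts and second new sorts. For $\Gamma$ we use sorts $(a,j)$. The class of $(a,j)$ is the sum modulo 3 of the class of $a$ and the color of $j$ in a fixed 3-coloring of $C_5$. This presentation is simple and 3-partite, so we obtain a three-train unit corridor with $z^*=\chi_f(\Gamma)$.

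If the formula is satisfiable, there is a homomorphism $g:\Gamma_1\to C_5$. Then $(v,j)\mapsto g(v)+j$ is a homomorphism $\Gamma\to C_5$. As $\Gamma$ also contains $C_5$, we have $z^*=5/2$.

Now let the formula be $\gamma$-unsatisfiable. For a clause, consider its four nodes, its variables and $p_0,\dots,p_4$. These are at most 12 nodes, spanning at most 36 edges of $\Gamma_0$. With the nodes subdividing these edges, they form a set $U$ of at most 84 nodes of $\Gamma_1$. Define $\mu$ by choosing a uniform clause and then a uniform node of $U\times\mathbb Z_5$.

Let $S$ be stable in $\Gamma$. It contains at most two nodes of each cycle $\{v\}\times\mathbb Z_5$. Call $v$ *full* if it contains two, and write them as $(v,g(v)\pm1)$. If $v,v'$ are adjacent and full, then $g(v)-g(v')\notin\{0,\pm2\}$, so $g(v)-g(v')=\pm1$.

Set a variable $y$ to 1 exactly when $y$ and $p_1$ are full and $g(y)=g(p_1)$. If all nodes in the set $U$ of a clause are full, then $g$ is a homomorphism to $C_5$ on $U$. By Steps 1 and 2, after renaming the colors, the clause is satisfied. So at least a fraction $\gamma$ of the sets $U$ contain a node that is not full, and

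$$\mu(S)\le\frac25-\frac{\gamma}{5\cdot84}.$$

Therefore $z^*\ge(2/5-\gamma/420)^{-1}>5/2$. Membership in NEXP is Proposition 1(i). $\square$

### 2.5 From arbitrary presentations to corridors

To obtain a larger gap, we first remove the need for simple, $k$-partite presentations.

**Proposition 5** *Let $k\ge2$ be fixed. Given any presentation of a graph $\Gamma$, one can construct in polynomial time a unit corridor with $k$ trains such that:*

*(i) there is a homomorphism $F\to\Gamma$;*

*(ii) if some probability distribution $\mu$ on the nodes of $\Gamma$ has $\mu(S)\le1/(2k)$ for all stable sets $S$, then $z^*=k$.*

**Proof** Number the rules $1,\dots,J$, and let $p$ be the least prime above $2\max\{J,k\}$. On $\mathbb F_p^4$, define

$$\omega(\xi,\xi'):=\xi_1\xi_2'-\xi_2\xi_1'+\xi_3\xi_4'-\xi_4\xi_3'.$$

We use the standard Lindsey estimate. For $\lambda\ne0$ in $\mathbb F_p$, the matrix with entries $e^{2\pi\mathrm i\lambda\omega(\xi,\xi')/p}$ has orthogonal rows of norm $p^2$. Expanding the condition $\omega=j$ in characters, we see that any product set $X\times Y$ contains at least

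$$|X||Y|/p-p^2\sqrt{|X||Y|}$$

pairs with $\omega=j$. This number is positive if $|X|,|Y|>p^3$.

Replace each sort $a$ by copies $(a,\xi)$, for $\xi\in\mathbb F_p^4$. If rule $j$ goes from $a$ to $b$, place a copy of it from $(a,\xi)$ to $(b,\xi')$ whenever $\omega(\xi,\xi')=j$. Since $\omega$ is alternating and $p>2J$, the new presentation is simple. Its graph $\Gamma'$ has a homomorphism to $\Gamma$.

Assume the hypothesis of (ii), and let $S'$ be stable in $\Gamma'$. Let $S$ consist of the nodes of $\Gamma$ with more than $p^3$ copies in $S'$. By the estimate, an edge or loop in $S$ would give an edge in $S'$, so $S$ is stable. Under the product of $\mu$ and the uniform distribution on $\mathbb F_p^4$, the measure of $S'$ is at most $\mu(S)+1/p\le1/k$. Hence $\chi_f(\Gamma')\ge k$.

Finally, consider the direct product $\Gamma'\times K_k$, in which $(v,t)$ and $(v',t')$ are adjacent when $v,v'$ are adjacent and $t\ne t'$. It has a simple $k$-partite presentation, so Proposition 2 realizes it as $F$. Statement (i) follows by projection. By Zhu's theorem [28], the fractional chromatic number of a direct product is the minimum of those of its factors, which gives (ii). $\square$

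### 2.6 More trains, and a larger gap

**Proposition 6** *For every fixed $k>512$, it is NEXP-hard to distinguish $z^*<8\cdot4^{\sqrt{\log_2k}}$ from $z^*=k$ on unit corridors with $k$ trains.*

**Proof** We use the test of Samorodnitsky and Trevisan [22], analyzed as by Håstad and Wigderson [16], and the graph of Feige et al. [12]. Covering this graph by randomized proofs is an idea of Feige and Kilian [13]; see also [18]. We give the details, since we must check that the graph has a small presentation. Put $n:=\lceil\sqrt{\log_2k}\,\rceil$.

*The game.* Given a letterwise formula, choose a uniform clause and a uniform position in it. The left player receives the variable in that position and returns a value. The right player receives the clause and returns one of the seven satisfying triples of truth values for its literals. They win if their answers are consistent. The value of this game is 1 for satisfiable formulas, and at most $1-\gamma/3$ for $\gamma$-unsatisfiable ones.

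In the second case, by Raz's theorem [21], the $r$-fold parallel repetition has value at most $c^r$, where $c<1$ depends only on $\gamma$. Fix $r$ such that $c^r\le\eta:=2^{-2n^2}/n^2$.

The question pairs, or *edges*, of the repeated game are indexed by pairs $(e,w)$. Here $e$ is an $r$-tuple of schemes with positions, and $w\in\Sigma^{rm}$. Each end of the edge consists of a tag determined by $e$ and a letterwise image of $w$. The answer sets, $Y$ on the left and $X$ on the right, have constant size. The winning condition is $\mathrm{pr}_e(\xi)=y$, for a map $\mathrm{pr}_e:X\to Y$ depending only on $e$.

*The test.* Let $Z$ be a finite set, chosen below, and extend the projections by $\mathrm{pr}_e(\xi,\zeta):=(\mathrm{pr}_e(\xi),\zeta)$. The test reads tables

$$A_u:\{\pm1\}^{Y\times Z}\to\{\pm1\},\qquad B_v:\{\pm1\}^{X\times Z}\to\{\pm1\},$$

one for each left question $u$ and each right question $v$, where $B_v(-g)=-B_v(g)$.

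It draws $u$ from its marginal distribution, and then $n$ independent edges conditioned on having left end $u$. We call this tuple a *star*, and denote its right ends by $v_j$ and its projections by $\mathrm{pr}_j$. It also draws the following independent *data*, for $i,j=1,\dots,n$:

- uniform vectors $f_i\in\{\pm1\}^{Y\times Z}$ and $g_j\in\{\pm1\}^{X\times Z}$;
- vectors $\nu_{ij}\in\{\pm1\}^{X\times Z}$ whose entries are independently $-1$ with probability $1/(4n^2)$.

With $h_{ij}:=g_j\cdot(f_i\circ\mathrm{pr}_j)\cdot\nu_{ij}$, it accepts if

$$T_{ij}:=A_u(f_i)B_{v_j}(g_j)B_{v_j}(h_{ij})=1\qquad\text{for all }i,j.$$

We claim that, if the game has value at most $\eta$, the test accepts with probability at most $2^{1-n^2}$. This probability equals $2^{-n^2}\sum_IE_I$, where $I$ ranges over all sets of index pairs and $E_I:=\mathbb E\prod_{(i,j)\in I}T_{ij}$. It suffices to show $|E_I|\le2^{-n^2}$ for nonempty $I$. By symmetry, assume $(1,1)\in I$.

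Condition on all choices except the first edge, $f_1$, $g_1$ and $\nu_{11}$, keeping $u$ fixed. The product becomes $A'(f_1)C(g_1)B_{v_1}(h_{11})$, where $A'$ and $C$ have values $\pm1$ and $A'$ does not depend on the first edge. For $U\subseteq X\times Z$, let $U'$ be the set of points with an odd number of $\mathrm{pr}_1$-preimages in $U$. For a fixed first edge, Fourier expansion gives the expectation

$$\sum_U\widehat{A'}(U')\,\widehat C(U)\,\widehat{B_{v_1}}(U)\Big(1-\frac1{2n^2}\Big)^{|U|}.$$

Since $B_{v_1}$ is odd, only sets $U$ of odd size contribute, and for these $U'\neq\emptyset$. Apply the Cauchy–Schwarz inequality, using $\sum_U\widehat C(U)^2=1$ and $(1-1/(2n^2))^{2|U|}\le n^2/|U|$. Averaging gives

$$E_I^2\le n^2\,\mathbb E\sum_{|U|\text{ odd}}\frac{\widehat{A'}(U')^2\,\widehat{B_{v_1}}(U)^2}{|U|}.\tag{2}$$

Consider the following strategies. The right player draws a set $U$ with probability $\widehat{B_v}(U)^2$, and returns the first component of a uniform element of it. The left player samples the conditioned choices given $u$, and does the same with $A'$, answering arbitrarily if the set is empty. If the two sets are $U$ and $U'$, they win with probability at least $1/|U|$. So the expectation in (2) is at most $\eta$, and the claim follows.

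*Good data.* Call the data *good* if, for all $y\in Y$, $\xi_1,\dots,\xi_n\in X$ and $\sigma,\tau\in\{\pm1\}^n$, at least a fraction $2^{-2n-1}$ of the elements $\zeta\in Z$ satisfy

$$f_i(y,\zeta)=\sigma_i,\qquad g_j(\xi_j,\zeta)=\tau_j,\qquad\nu_{ij}(\xi_j,\zeta)=1\qquad\text{for all }i,j.\tag{3}$$

For different $\zeta$, these events are independent and have probability at least $\frac34\,2^{-2n}$. The number of choices of $y,\xi_j,\sigma,\tau$ does not depend on $Z$. By the law of large numbers, we can fix $Z$, depending only on $k$, so that the data are good with probability at least $1/2$.

*The graph.* A node of $\Gamma$ consists of a star, good data, and signs $\sigma,\tau\in\{\pm1\}^n$. It *asserts* that

$$A_u(f_i)=\sigma_i,\qquad B_{v_j}(\pm g_j)=\pm\tau_j,\qquad B_{v_j}(\pm h_{ij})=\pm\sigma_i\tau_j\qquad\text{for all }i,j.$$

Two nodes, possibly equal, are adjacent if they assert opposite values for some table entry.

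If the star is $(e_1,w^1),\dots,(e_n,w^n)$, let the sort of the node consist of $e_1,\dots,e_n$, the data and the signs. There are polynomially many sorts. Read $(w^1,\dots,w^n)$ as one word of length $rm$ over $\Sigma^n$. Having a common left end is a condition on each position separately, so the words of a sort form a product set. For two given sorts, each possible contradiction amounts to the equality of two questions with the same tag. This is an equation between letterwise maps, hence one rule. So $\Gamma$ has a presentation computable in polynomial time, and we apply Proposition 5 to it.

Suppose the formula is satisfiable, and let $y_u,\xi_v$ be answers that win on every edge. For $\zeta\in Z$, take the tables $A_u(f):=f(y_u,\zeta)$ and $B_v(g):=g(\xi_v,\zeta)$. The nodes whose assertions are all true form a stable set $S_\zeta$. By (3), every node lies in $S_\zeta$ for at least a fraction $2^{-2n-1}$ of the elements $\zeta$. Hence $\Gamma$ has no loops, and

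$$z^*\le\chi_f(\Gamma)\le2^{2n+1}<8\cdot4^{\sqrt{\log_2k}}.$$

Suppose the formula is $\gamma$-unsatisfiable. Define $\mu$ by drawing the star and the data as in the test, conditioned on good data, and drawing the signs uniformly. The assertions of a stable set $S$ are consistent, so they extend to tables with every $B_v$ odd. For a given star and given data, $S$ contains at most one choice of signs, and none if the test rejects these tables. Therefore

$$\mu(S)\le2\cdot2^{1-n^2}\cdot2^{-2n}\le\frac1{2k},$$

and $z^*=k$ by Proposition 5(ii). $\square$

## 3 Computational Consequences

The nondeterministic time hierarchy theorem [24] gives $\mathrm{NP}\ne\mathrm{NEXP}$. By Proposition 4, no polynomial-time algorithm computes $z^*$ on three-train unit corridors. Nor does the statement $z^*\le5/2$ have certificates of polynomial size that can be checked in polynomial time. By Proposition 6, for fixed $k>512$, no polynomial-time algorithm always returns a value between $z^*$ and $kz^*/(8\cdot4^{\sqrt{\log_2k}})$. The factor $k/2$ of Proposition 1 is thus optimal up to $k^{o(1)}$. On all these instances, NTTP itself is solvable in polynomial time.

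For column generation there is a further obstacle, which remains even if separation and pricing cost nothing.

**Proposition 7** *There is a constant $c>0$ such that, for every sufficiently large $m$, some three-train unit corridor of size polynomial in $m$ has the following properties. Its bound is $z^*=3$, and every feasible solution of (1) with $N$ nonzero components has value at most $2N^{1/\lfloor cm\rfloor}$.*

**Proof** We use a random Cayley graph [1] and ball growing [3]. Draw $J:=72m$ independent uniform vectors $b_j\in\mathbb F_2^m$. Let $\Gamma$ have one sort, with word set $\mathbb F_2^m$, and the $J$ rules $w'=w+b_j$.

The eigenvalues of its normalized adjacency matrix are $J^{-1}\sum_j(-1)^{y\cdot b_j}$, for $y\in\mathbb F_2^m$. By Hoeffding's inequality, all of them are at least $-1/6$, except with probability at most $2^me^{-m}$. Put $r:=\lfloor cm\rfloor$. For small enough $c$, there are at most $2^{m/2}$ nonempty sets of at most $2r+1$ indices. With probability tending to 1, none of them has sum zero. Fix vectors with both properties. Then $\Gamma$ has no odd closed walk of length at most $2r+1$.

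By the eigenvalue bound, a stable set of density $s$ satisfies $0\ge s^2-(s-s^2)/6$, so $s\le1/7$. Proposition 5, with $k=3$ and $\mu$ uniform, gives a corridor with $z^*=3$. Since $F\to\Gamma$, every ball of radius at most $r$ in an induced subgraph of $F$ is bipartite.

Let $x$ be feasible with $N$ nonzero components, and consider the subgraph induced by its support. Let $B_i$ be the ball of radius $i$ around a node of largest weight. Since $x(B_r)\le Nx(B_0)$, some $i<r$ has $x(B_{i+1})\le N^{1/r}x(B_i)$. Select the heavier side of the bipartite graph $B_i$, delete $B_{i+1}$, and repeat on the remaining nodes. The selected nodes form a stable set $S$, and

$$1\ge x(S)\ge\frac{x(\mathcal P)}{2N^{1/r}}.\qquad\square$$

On these instances, a restricted master problem needs $2^{\Omega(m)}$ columns to reach any fixed value above 2.

Our constructions use long corridors, irregular slot lists and maximum stop times. These are allowed in the general model of [8]. We have not settled the special case, also described there, in which timetables are obtained by shifting and stretching an ideal one.

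**Question 1** *For a fixed number of trains on a corridor, what is the complexity of computing $z^*$ when travel times are fixed, the slots form intervals, stop times have only lower bounds, and profits depend only on shift and stretch?*

## Appendix: Hardness of Letterwise Formulas

We combine the tiling encoding of [26, 27], the vanishing test of [6], and the curves of [2]. These are arranged so that every query is a letterwise function of a random word, and no acceptance condition depends on that word. We use three known results. Degrees are total degrees, and distances are relative Hamming distances.

**(A) Tiling** (see [26]). There is a finite tile set $\mathcal D$, with horizontal and vertical compatibility relations, for which the following problem is NEXP-hard. Given $n$ tiles, decide whether the $2^n\times2^n$ grid has a valid tiling whose first row begins with them.

**(B) Low-degree test** [14, Theorem 7]. There is a constant $c\ge10$ with the following property. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge cd$, let $f:\mathbb F^m\to\mathbb F$, and let $\Lambda_{u,v}$, for $u,v\in\mathbb F^m$, be univariate polynomials of degree at most $d$. If $\Pr_{u,v,s}[\Lambda_{u,v}(s)\ne f(u+sv)]\le1/10$, then $f$ is within distance $1/5$ of a polynomial of degree at most $d$.

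**(C) Proofs of proximity** [5, 11]. For every $\theta>0$ there are $\gamma'>0$ and a polynomial-time algorithm that converts a Boolean circuit into a formula with three literals per clause, on the inputs of the circuit and on auxiliary variables. Every accepted input extends to a satisfying assignment. If an input is at distance at least $\theta$ from all accepted inputs, each of its extensions violates at least a fraction $\gamma'$ of the clauses.

**Proof of Proposition 3**

*Step 1: equations for a tiling.* Take an instance of (A), put $m:=2n$, and identify cells with words in $\{0,1\}^m$. A *restriction* is a map that overwrites a fixed set of coordinates with fixed bits.

The horizontal neighbors are exactly the pairs $(\varphi(u),\psi(u))$ where, for some $1\le i\le n$, the restrictions $\varphi$ and $\psi$ set the last $i$ bits of the column number to $01\cdots1$ and $10\cdots0$. Vertical neighbors are described in the same way. The prescribed cells are given by constant restrictions.

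Embed $\mathcal D$ in a prime field $\mathbb F$ of order $q$, chosen below. Tilings are then the functions $f:\{0,1\}^m\to\mathbb F$ that satisfy $J:=3n+1$ conditions

$$\Phi_j\big(f(\varphi_j(u)),f(\psi_j(u))\big)=0\qquad\text{for all }u\in\{0,1\}^m.$$

Here $\varphi_j,\psi_j$ are restrictions and $\Phi_j$ is a polynomial of degree at most $2|\mathcal D|$. One condition is $\prod_{a\in\mathcal D}(f(u)-a)=0$, and the others are obtained by interpolation on $\mathcal D^2$.

Let $\rho_1,\dots,\rho_r$ list the identity, all $\varphi_j$ and $\psi_j$, and the $2m$ restrictions $u\mapsto u^{i\leftarrow b}$ that set one coordinate $i$ to a bit $b$. We regard them as maps on $\mathbb F^m$. Put $d:=2|\mathcal D|m$, and let $q$ be the least prime above $c(d+r)^2$.

For a map $g:\mathbb F^m\to\mathbb F^M$ with $M:=1+Jm$ components $g_0$ and $g_{ji}$, consider the system

$$
\Phi_j\big(g_0(\varphi_j(u)),g_0(\psi_j(u))\big)=\sum_{i=1}^mg_{ji}(u),\qquad g_{ji}(u^{i\leftarrow0})=g_{ji}(u^{i\leftarrow1})=0\qquad\text{for all }j,i.\tag{4}
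$$

It has the form $\Psi\big(g(\rho_1(u)),\dots,g(\rho_r(u))\big)$, for a polynomial-time predicate $\Psi$ that does not depend on $u$.

If a tiling exists, let $g_0$ be its multilinear extension. The left side of the first equation has degree at most $d$ and vanishes on $\{0,1\}^m$. Dividing it by the polynomials $u_i^2-u_i$ leaves a multilinear remainder that vanishes on $\{0,1\}^m$, and is therefore zero. So the left side equals $\sum_ig_{ji}$, where $g_{ji}$ is a multiple of $u_i^2-u_i$ of degree at most $d$. Thus some $g$ of degree at most $d$ satisfies (4) everywhere.

Conversely, if (4) holds everywhere, all $g_{ji}$ vanish on $\{0,1\}^m$, and $g_0$ gives a tiling. Hence, if there is no tiling and $g$ has degree at most $d$, some equation in (4) is not an identity. That equation has degree at most $d^2$. By the Schwartz–Zippel lemma, (4) then holds for at most a fraction $d^2/q$ of the points $u$.

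*Step 2: constraints on two entries.* Let $L_1,\dots,L_r$ be the Lagrange polynomials for the points $1,\dots,r$ of $\mathbb F$. For $u,v\in\mathbb F^m$, define the curve

$$\kappa_{u,v}(s):=\sum_{h=1}^rL_h(s)\rho_h(u)+v\prod_{h=1}^r(s-h).$$

It has degree at most $r$, and $\kappa_{u,v}(h)=\rho_h(u)$. For $s\notin\{1,\dots,r\}$ and uniform $v$, the point $\kappa_{u,v}(s)$ is uniform.

We use three tables. The first is an arbitrary map $g:\mathbb F^m\to\mathbb F^M$. The other two give, for each $(u,v)$, $M$-tuples $\Lambda_{u,v}$ and $K_{u,v}$ of univariate polynomials, of degrees at most $d$ and $dr$ respectively. For each $(u,v,s)$ there are two constraints:

$$\Lambda_{u,v}(s)=g(u+sv),\tag{5}$$

$$K_{u,v}(s)=g(\kappa_{u,v}(s))\quad\text{and}\quad\Psi\big(K_{u,v}(1),\dots,K_{u,v}(r)\big).\tag{6}$$

If a tiling exists, the polynomial map of Step 1 and its restrictions to the lines and curves satisfy all of them.

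Suppose that no tiling exists, but some tables violate at most $1/20$ of the constraints. Then at most $1/10$ of each kind are violated. By (B), for every $\lambda\in\mathbb F^M$, the function $\lambda\cdot g$ is within distance $1/5$ of a polynomial $p_\lambda$ of degree at most $d$. The polynomials $p_{\lambda+\lambda'}$ and $p_\lambda+p_{\lambda'}$ agree on at least a fraction $2/5>d/q$ of the points, so they are equal. As $\mathbb F$ is a prime field, $p_\lambda=\lambda\cdot p$ for a single polynomial map $p$ of degree at most $d$. Wherever $g\ne p$, a uniform $\lambda$ detects the difference with probability $1-1/q$. Hence $g$ is within distance $3/10$ of $p$.

It follows that, with probability at least $1-1/10-3/10-r/q$ over $(u,v,s)$, constraint (6) holds and $K_{u,v}(s)=p(\kappa_{u,v}(s))$. In this event, one of two things happens:

- $K_{u,v}=p\circ\kappa_{u,v}$, so $p$ satisfies (4) at $u$. This has probability at most $d^2/q$.
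- $K_{u,v}\ne p\circ\kappa_{u,v}$, but the two agree at $s$. This has probability at most $dr/q$.

Thus $3/5\le(r+d^2+dr)/q\le1/10$, a contradiction. So, if there is no tiling, every choice of tables violates more than $1/20$ of the constraints.

*Step 3: Boolean clauses.* Let $\Sigma:=\mathbb F^2$, read $(u,v)$ as a word in $\Sigma^m$, and store $g(u)$ at the word $(u,0)$. The constraints fall into $2q$ families, one for each $s$ and each of (5) and (6). Within a family, the two entries are addressed by letterwise maps of $(u,v)$, and the condition on their contents does not depend on $(u,v)$.

Write all entries as bit strings of a common polynomial length. Encode them with an explicit binary linear code of constant rate and constant distance $4\theta>0$ [17]. For each family, build one polynomial-size circuit that accepts two blocks of bits exactly when they encode entries satisfying its condition. Apply (C) to these $2q$ circuits. By repeating whole formulas, make their numbers of clauses agree within a factor 2.

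Introduce a sort for each table and each bit position of the code, and a sort for each auxiliary variable of each of the $2q$ formulas. For every word $(u,v)$, write each formula on the two blocks addressed by its family, using the auxiliary variables indexed by $(u,v)$. Each clause of each of the $2q$ formulas becomes one scheme. We have thus constructed a letterwise formula in polynomial time, and it is satisfiable if a tiling exists.

If no tiling exists, take any assignment and decode each block to an entry whose encoding is nearest. By Step 2, more than $1/20$ of the constraints are violated by the decoded tables. For such a constraint, any accepted input differs from the decoded pair in at least one entry. The assigned block is at distance at least $2\theta$ from the encoding of that other entry. So the two assigned blocks together are at distance at least $\theta$ from every accepted input. By (C), at least a fraction $\gamma'$ of the clauses of this constraint are violated. The proposition follows with $\gamma:=\gamma'/40$. $\square$
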